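# Certifying Mean Square Stability from Finitely Many Trajectories: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far finite-sample guarantees of mean square stability can be improved. We consider $n$-dimensional linear systems with bounded i.i.d. coefficient matrices, stability margin $\varepsilon$ and error probability $\delta$. When initial states are drawn from a fixed density, as in reinforcement learning, the worst-case number of trajectories is $\Theta(\varepsilon^{-(4n-2)}\log(1/\delta))$, whatever their length. When initial states may be chosen adaptively, it is $\Theta(\varepsilon^{-(2n-1)}\log(1/\delta))$. The saving is due to adaptivity, since every design fixed in advance has exponent at least $4n-11$. The lower bounds hold for systems that mix geometrically fast. The upper bounds are attained by learning a quadratic Lyapunov function from trajectories of a single step.

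## 1. Introduction

A controller obtained by reinforcement learning is usually assessed through a finite collection of closed-loop trajectories. Stability concerns an infinite horizon, and mean square stability (MSS) can depend on events too rare to appear in the collection. It is therefore important to know how much data a stability guarantee requires.

Lyapunov's method is the standard route to such guarantees. In [2], the pointwise decrease condition was replaced by one averaged inequality. In [1], Han et al. proposed checking this inequality on $M$ trajectories of length $T$ under a mixing assumption. Their confidence bound improves with both $M$ and $T$ and has no explicit dependence on the dimension. However, they did not study whether a stable system passes the check. Section 2.2 shows that no data set does.

More is known for linear systems. In [3], stability of a known plant over a channel with unknown drop rate was verified with $O(\varepsilon^{-2}\log(1/\delta))$ samples. In [4,5], the second-moment dynamics of systems with multiplicative noise were identified by least squares, and [5] derived controllers that stabilize with high probability. Probabilistic guarantees under arbitrary switching were given in [6]. For additive noise, [7–9] showed that identification and stabilization can require exponentially many samples in the dimension, and [10] studied adaptive excitation. To our knowledge, the minimax cost of certifying MSS with an unknown coefficient law has not been determined.

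This paper makes the following contributions, for each fixed $n\ge2$.

1. We prove lower bounds against all tests and all trajectory lengths, using systems that satisfy the assumptions of [1].
2. We give tests that attain these bounds without logarithmic losses. The adaptive test rests on a uniform fourth-moment estimate for the stochastic Lyapunov equation.

The table lists the exponent of $1/\varepsilon$ in the number of trajectories. Every bound also carries the factor $\log(1/\delta)$.

| Initial states | Necessary | Sufficient |
|---|---|---|
| Chosen adaptively | $2n-1$ (Theorem 1) | $2n-1$ (Theorem 4) |
| Drawn from a least favorable density | $4n-2$ (Theorem 2) | $4n-2$ (Theorem 3) |
| Drawn from any given density | $4n-11$ (Theorem 2) | $4n-2$ (Theorem 3) |

The closest work on the matrix side is by Colbrook and Stepaniants [12, Section 2]. They proved a uniform product bound for the joint spectral radius, conjectured in [11], by reducing large gaps between scales and averaging over sign changes. Lemma 5 uses the same two devices, and its first two bounds are mean square counterparts of their result. Its third bound appears to be new. The two-point method [13] and the sensitivity of a Jordan block to its corner entry are classical.

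Section 2 states the problem. Section 3 proves the lower bounds, and Section 4 constructs the tests. Section 5 evaluates an example.

## 2. Preliminaries

### 2.1 Problem statement

Consider the closed-loop system

$$s_{t+1}=A_ts_t,\qquad s_t\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where the $A_t$ are independent copies of a random matrix $A$ with unknown law. The system is MSS if $\mathbb E|s_t|^2\to0$ for every $s_1$. Here $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ for the spectral norm, $s^{(i)}$ for the $i$th coordinate of $s$, and $\operatorname{cond}(X)=\|X\|\|X^{-1}\|$.

On symmetric matrices, define $\Phi(X)=\mathbb E[A^\top XA]$, and let $\lambda$ be the spectral radius of $\Phi$. This map preserves the semidefinite order, and $\mathbb E|s_{t+1}|^2=s_1^\top\Phi^t(I)s_1$. Hence MSS is equivalent to $\lambda<1$. Moreover, if $X\succ0$ and $\Phi(X)\preceq zX$, then $\lambda\le z$.

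Fix $K>1$ and $q\in(K^{-2},1)$. Let $\mathcal L_K$ be the class of systems with $\|A\|\le K$ almost surely. Let $\mathcal L_{K,q}$ be the subclass with $\mathbb P(A=0)\ge1-q$. We prove upper bounds on $\mathcal L_K$ and lower bounds on $\mathcal L_{K,q}$, so the results hold for both.

**Definition 1.** An *$(\varepsilon,\delta)$-test* for a class observes at most $M$ trajectories and then accepts or rejects. It must accept each member with $\lambda\le1-\varepsilon$ with probability at least $1-\delta$, and each member that is not MSS with probability at most $\delta$. It is *adaptive* if it may choose each initial state using earlier observations.

Throughout, $0<\varepsilon\le1/4$ and $0<\delta\le1/8$, so that $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Unless indicated otherwise, positive constants $c,C$ depend only on $n,K,q$.

### 2.2 Sample-based stability analysis

Three assumptions are made in [1]. The law of $s_t$ converges to a unique stationary law $q_\pi$. The initial density $\rho$ is positive near the origin. Finally, for some $\gamma\in(0,1)$,

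$$\sum_{t=1}^T\|\operatorname{Law}(s_t)-q_\pi\|_1\le2T^\gamma\quad\text{for all }T. \tag{2}$$

Every member of $\mathcal L_{K,q}$, viewed as a Markov decision process with one action, satisfies the first and third assumptions for every $\rho$. Indeed, $q_\pi$ is the point mass at $0$, and the $t$th term of (2) is at most $2q^{t-1}$. One may take $\gamma=\sup_{T\ge2}\log_T\sum_{t=1}^Tq^{t-1}<1$.

**Remark 1.** Exact absorption at the origin is forced by (2). If (1) is MSS, its limit law is the point mass at $0$, and the $t$th term of (2) equals $2\mathbb P(s_t\ne0)$.

**Remark 2.** Theorem 1 of [1] uses a cost $0\le c(s)\le\bar c$ and a function $0\le L\le\alpha_2c$. It requires the sample average of $L(s_{t+1})-L(s_t)+\alpha_3c(s_t)$ to be at most $-\epsilon_0$, where $T^{1-\gamma}\ge(\alpha_2+\alpha_3)\bar c/\epsilon_0$. On every trajectory, however, telescoping gives

$$\frac1T\sum_{t=1}^T\big(L(s_{t+1})-L(s_t)+\alpha_3c(s_t)\big)\ge-\frac{\alpha_2\bar c}{T}>-\epsilon_0 .$$

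Its hypotheses are therefore never met, and it does not conflict with the bounds below. This is why Definition 1 also requires stable systems to be accepted.

## 3. Finite-sample lower bounds

We construct pairs of systems, one with margin $\varepsilon$ and one not MSS, whose data have nearly the same law. Closeness is measured by the affinity $\operatorname{aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$. It is multiplicative over products and cannot decrease when the data are processed. Applying Cauchy–Schwarz on the acceptance event and its complement shows that an $(\varepsilon,\delta)$-test forces $\operatorname{aff}\le2\sqrt\delta$, that is,

$$-\log\operatorname{aff}\ge\tfrac12\log\frac1{4\delta}. \tag{3}$$

Let $Z$ have ones on the first superdiagonal and zeros elsewhere. For $\eta\in(0,1]$, put

$$J=I+\eta Z,\qquad p_*=2\varepsilon\,(4\varepsilon/\eta)^{2n-2}.$$

The first lemma shows that feedback of second moment $p_*$ destroys stability.

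**Lemma 1.** *If $\Phi(X)\succeq(1-2\varepsilon)J^\top XJ+p_*X_{nn}e_1e_1^\top$ for all $X\succeq0$, then (1) is not MSS.*

*Proof.* Suppose otherwise, and put $X=\sum_{t\ge0}\Phi^t(I)$ and $\kappa=1-2\varepsilon\ge1/2$. Then

$$X\succeq I+p_*X_{nn}e_1e_1^\top+\kappa J^\top XJ .$$

Iterating in the last term gives

$$X_{nn}\ge1+p_*X_{nn}\sum_{t\ge0}\kappa^t(J^t)_{1n}^2 .$$

Now $(J^t)_{1n}=\binom t{n-1}\eta^{n-1}$ and $\sum_t\kappa^t\binom t{n-1}=\kappa^{n-1}/(1-\kappa)^n$. By Cauchy–Schwarz,

$$\sum_t\kappa^t(J^t)_{1n}^2\ge(1-\kappa)\Big(\sum_t\kappa^t(J^t)_{1n}\Big)^2=\frac{(\eta\kappa)^{2n-2}}{(2\varepsilon)^{2n-1}}\ge\frac1{p_*}.$$

Thus $X_{nn}\ge1+X_{nn}$, a contradiction. $\square$

This feedback can be hidden in two ways. The first is to make it rare.

**Theorem 1.** *Let $\eta=\min\{1,K\sqrt q-1\}$ and $\varepsilon\le\eta/8$. Every $(\varepsilon,\delta)$-test for $\mathcal L_{K,q}$ needs*

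$$M\ge\frac{1-q}{8q\varepsilon}\Big(\frac{\eta}{4\varepsilon}\Big)^{2n-2}\log\frac1{4\delta}, \tag{4}$$

*even if it is adaptive and its trajectories are arbitrarily long.*

*Proof.* Put $a=\sqrt{(1-\varepsilon)/q}$ and $p=2p_*\le\varepsilon$. In both systems, $A=0$ with probability $1-q$. Otherwise, the first system has $A=aJ$. The second has $A=aJ$ with conditional probability $1-p$, and $A=ae_ne_1^\top$ with conditional probability $p$.

Both belong to $\mathcal L_{K,q}$, and the first has $\lambda=1-\varepsilon$. The second is not MSS by Lemma 1, since $(1-\varepsilon)(1-p)\ge1-2\varepsilon$ and $(1-\varepsilon)p\ge p_*$.

For each trajectory, reveal its matrices up to the first zero matrix. These $M$ strings are independent, and any adaptive test can be simulated from them. The affinity for one string is

$$\sum_{j\ge0}(1-q)q^j(1-p)^{j/2}\ge\frac{1-q}{1-q+qp}\ge e^{-qp/(1-q)}.$$

Now (3) gives (4). $\square$

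The second way is to make the feedback small and of random sign, and to cover it with other noise. Its information content is then of order $p_*^2$ rather than $p_*$.

Fix a smooth radial function $\psi$ on $\mathbb R^n$, supported in the unit ball, with $\int\psi^4=1$. Let $U$ have density $\psi^4$, and let $\zeta$ be an independent uniform sign.

**Lemma 2.** *For every $v\in\mathbb R^n$, the laws of $U$ and $U+\zeta v$ have affinity at least $1-C|v|^4$.*

*Proof.* We may assume $|v|\le1$. Put $\psi_\pm=\psi(\cdot\pm v)$, $f=(\psi_+^2+\psi_-^2)/2$ and $r=(\psi_+^2-\psi_-^2)/2$. The density of $U+\zeta v$ is $f^2+r^2$. Since $r^2\le(\psi_+-\psi_-)^2f$,

$$0\le\sqrt{f^2+r^2}-f\le\tfrac12(\psi_+-\psi_-)^2\le C|v|^2 .$$

Taylor's theorem gives $|f-\psi^2|\le C|v|^2$. Finally, $1-\operatorname{aff}=\frac12\int(\sqrt{f^2+r^2}-\psi^2)^2$, and the integrand vanishes outside the ball of radius $2$. $\square$

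For the rest of this section, fix $\eta\in(0,1/8]$ so small that

$$1+5\eta\le K\sqrt q,\qquad qg<1,\quad\text{where }g=\Big(\frac{1+4\eta}{1-2\eta}\Big)^8 .$$

Put $\sigma=\sqrt{2p_*}$, and take $\varepsilon$ small enough that $\sigma\le\eta$. Let $\chi$ be Bernoulli with mean $q$, independent of $U$ and $\zeta$. Let $W:\mathbb R^n\to\mathbb R^{n\times n}$ be linear with $\|W(u)\|\le3|u|$. For $\kappa\in[1/2,1]$ and $a=\sqrt{\kappa/q}$, define

$$A^0=a\chi\big(J+\eta W(U)\big),\qquad A^1=A^0+a\chi\sigma\zeta\,e_ne_1^\top . \tag{5}$$

Both systems belong to $\mathcal L_{K,q}$, and their second-moment maps satisfy

$$\Phi^1(X)=\Phi^0(X)+\kappa\sigma^2X_{nn}e_1e_1^\top,\qquad\kappa\sigma^2\ge p_* . \tag{6}$$

Let $\beta_T(s)$ be the affinity between their $T$-step trajectories from $s$. The next lemma bounds it uniformly in $T$.

**Lemma 3.** *Let $\mathcal O\subseteq\mathbb R^n\setminus\{0\}$ and $V:\mathcal O\to[0,\infty)$. Suppose that for every $s\in\mathcal O$:*

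*(a) some $v$ satisfies $W(v)s=s^{(1)}e_n$ and $|v|^4\le V(s)$;*

*(b) for all $|u|\le1$, the state $s'=a(J+\eta W(u))s$ lies in $\mathcal O$ and satisfies $V(s')\le gV(s)$.*

*Then $-\log\beta_T(s)\le C\varepsilon^{4n-2}V(s)$ for all $T$ and all $s\in\mathcal O$.*

*Proof.* By (a), $A^1s$ is obtained from $A^0s$ by replacing $U$ with $U+\zeta\sigma v/\eta$. Lemma 2 gives $1-\beta_1(s)\le C_1\sigma^4V(s)$.

Let $\mu_s$ be the geometric mean of the laws of $A^0s$ and $A^1s$, a measure of mass $\beta_1(s)$. The Markov property gives $\beta_{T+1}(s)=\int\beta_T\,d\mu_s$, so

$$1-\beta_{T+1}(s)=1-\beta_1(s)+\int(1-\beta_T)\,d\mu_s .$$

The integrand vanishes at $0$. Away from $0$, the measure $\mu_s$ has mass at most $q$ by Cauchy–Schwarz, and it is carried by the states $s'$ in (b). Induction on $T$ therefore yields

$$1-\beta_T(s)\le\frac{C_1\sigma^4V(s)}{1-qg}.$$

Also $\beta_T(s)\ge\mu_s(\{0\})\ge1-q$, so $-\log\beta_T\le(1-\beta_T)/(1-q)$. Since $\sigma^4=C\varepsilon^{4n-2}$, the claim follows. $\square$

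It remains to choose covering noise that leaves the first system stable.

**Theorem 2.** *There is $\varepsilon_1=\varepsilon_1(n,K,q)>0$ such that the following hold for all $\varepsilon\le\varepsilon_1$, all trajectory lengths $T$, and every $(\varepsilon,\delta)$-test for $\mathcal L_{K,q}$.*

*(i) If the initial states are drawn from a density $\rho$ with $\Gamma=\mathbb E_\rho(|s|/|s^{(n)}|)^8<\infty$, then*

$$M\ge c\,\Gamma^{-1}\varepsilon^{-(4n-2)}\log(1/\delta).$$

*(ii) If the initial states have any joint law fixed before the experiment, then*

$$M\ge c\,\varepsilon^{-(4n-11)}\log(1/\delta).$$

*Proof.* Suppose that in (5) the first system has margin $\varepsilon$, the second is not MSS, and Lemma 3 applies. Set $V(0)=0$. If the initial states $s_{1,m}$ lie in $\mathcal O\cup\{0\}$ almost surely, the affinity of the full data is $\mathbb E\prod_m\beta_T(s_{1,m})$. Jensen's inequality, Lemma 3 and (3) give

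$$\sum_{m=1}^M\mathbb EV(s_{1,m})\ge c\,\varepsilon^{-(4n-2)}\log(1/\delta). \tag{7}$$

(i) Take

$$W(u)=u^{(n)}J+\sum_{i<n}u^{(i)}e_ie_n^\top,\qquad\kappa=\frac{1-\varepsilon}{\mathbb E(1+\eta U^{(n)})^2}.$$

The matrix $A^0$ is upper triangular, with every diagonal entry equal to $a\chi(1+\eta U^{(n)})$. Hence $\mathbb E[A^0\otimes A^0]$ is triangular with constant diagonal $1-\varepsilon$, and $\lambda=1-\varepsilon$. Radial symmetry gives $\mathbb E[(1+\eta U^{(n)})U^{(i)}]=0$ for $i<n$. Thus $\Phi^0(X)\succeq(1-\varepsilon)J^\top XJ$ for $X\succeq0$. By (6) and Lemma 1, the second system is not MSS.

On $\mathcal O=\{s:s^{(n)}\ne0\}$, put

$$v^{(n)}=\frac{s^{(1)}}{s^{(n)}},\qquad v^{(i)}=-\frac{v^{(n)}(Js)^{(i)}}{s^{(n)}}\quad(i<n).$$

Then $W(v)s=s^{(1)}e_n$ and $|v|=|s^{(1)}||Js|/|s^{(n)}|^2$. So (a) holds with $V(s)=16(|s|/|s^{(n)}|)^8$. Condition (b) follows from $|s'|\le a(1+4\eta)|s|$ and $|s'^{(n)}|\ge a(1-\eta)|s^{(n)}|$. Now apply (7).

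(ii) For $n\le5$, Theorem 1 suffices because $4n-11\le2n-1$. For $n>5$, take

$$S=\operatorname{diag}(\varepsilon^{n-1},\dots,\varepsilon,1),\qquad W(u)=\sqrt\varepsilon\,e_nu^\top S,\qquad\kappa=1-2\varepsilon .$$

Then

$$S\big(J+\eta W(u)\big)S^{-1}=I+\eta\varepsilon Z+\eta\sqrt\varepsilon\,e_nu^\top . \tag{8}$$

Since $\mathbb EU=0$,

$$\mathbb E|SA^0s|^2\le\kappa\big((1+\eta\varepsilon)^2+\eta^2\varepsilon\big)|Ss|^2\le(1-\varepsilon)|Ss|^2 .$$

The first system therefore has $\lambda\le1-\varepsilon$. Also $\Phi^0(X)\succeq\kappa J^\top XJ$ for $X\succeq0$, so the second is not MSS.

On $\mathcal O=\mathbb R^n\setminus\{0\}$, condition (a) holds with

$$v=\frac{s^{(1)}Ss}{\sqrt\varepsilon\,|Ss|^2},\qquad V(s)=\frac{|s|^4}{\varepsilon^2|Ss|^4}.$$

Condition (b) holds because $|s'|\le a(1+4\eta)|s|$ and, by (8), $|Ss'|\ge a(1-2\eta)|Ss|$.

Let $\xi$ be a standard Gaussian vector. Take $w_0=\dots=w_3=0.9$ and $w_4=0.4$, so that $\sum w_j=4$ and $\sum jw_j=7$. From $|S\xi|\ge\varepsilon^j|\xi^{(n-j)}|$ we obtain

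$$|S\xi|^4\ge\varepsilon^7\prod_{j=0}^4|\xi^{(n-j)}|^{w_j}.$$

Each $w_j$ is less than $1$, so $\mathbb EV(\xi)\le C\varepsilon^{-9}$.

The function $V$ is scale invariant. Averaging over the orthogonal group therefore yields an orthogonal $O$ with $\sum_m\mathbb EV(Os_{1,m})\le CM\varepsilon^{-9}$. The conjugated pair $O^\top A^0O$, $O^\top A^1O$ has the same stability properties and satisfies (7) with $V(O\,\cdot)$ in place of $V$. This proves (ii). $\square$

**Remark 3.** Part (i) applies to the density proportional to $(s^{(n)}/|s|)^8$ on the unit ball. Assigning it a positive value on the null set $\{s^{(n)}=0\}$ makes it positive near the origin, as [1] requires. Part (ii) covers Gaussian and uniform initial states, as well as deterministic designs tuned to $\varepsilon$.

## 4. Stability tests with optimal sample complexity

### 4.1 Lyapunov function

For $z>\lambda$, define

$$P(z)=\sum_{t\ge0}z^{-t-1}\Phi^t(I),\qquad\text{so that}\quad zP(z)-\Phi(P(z))=I .$$

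The map $(z-\Phi)^{-1}$ preserves order. Hence, for symmetric $X$,

$$zX-\Phi(X)\succeq I\ \Rightarrow\ X\succeq P(z),\qquad zX-\Phi(X)\preceq I\ \Rightarrow\ X\preceq P(z). \tag{9}$$

We first show that $P(z)$ varies slowly with $z$. Let $d=n(n+1)/2$ and $D=18^d$.

**Lemma 4.** *If $\theta>0$ and $z\ge\lambda+\theta$, then $P(z+\theta)\preceq P(z)\preceq DP(z+\theta)$.*

*Proof.* Fix $v\ne0$. The function $f(x)=v^\top P(x)v$ is positive and decreasing for $x>\lambda$, which gives the first inequality.

Let $\Delta$ be the characteristic polynomial of $\Phi$. By Cramer's rule, $\Delta f$ is a polynomial of degree less than $d$. For $x\in[z+\theta,z+2\theta]$, each root $\omega$ of $\Delta$ satisfies $|x-\omega|\le|z-\omega|+2\theta\le3|z-\omega|$. Hence $|\Delta(x)f(x)|\le3^d|\Delta(z)|f(z+\theta)$ on this interval.

By Chebyshev's extremal inequality, a polynomial of degree less than $d$ that is bounded by $1$ on $[-1,1]$ has modulus at most $6^d$ at $-3$. Rescaling gives $f(z)\le18^df(z+\theta)$. $\square$

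The next lemma is the main estimate. Its third bound is one power of $\theta$ better than the second would suggest. That saving makes the adaptive exponent $2n-1$ rather than $2n$.

**Lemma 5.** *There is $C_*=C_*(n,K)\ge1$ with the following property. Let the system belong to $\mathcal L_K$, let $0<\theta\le1$, and let $\lambda+\theta\le z\le2$. Then $P=P(z)$ satisfies*

$$\|P\|\le C_*\theta^{-(2n-1)},\qquad\operatorname{cond}(P)\le C_*\theta^{-(2n-2)},$$

$$\mathbb E\|P^{1/2}AP^{-1/2}\|^4\le C_*\theta^{-(2n-3)}.$$

*Proof.* Choose orthonormal coordinates in which $P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_1\le\dots\le p_n$. Note that $p_1\ge1/z\ge1/2$. The matrix $B=P^{1/2}AP^{-1/2}$ satisfies

$$\mathbb E|Bw|^2=z|w|^2-w^\top P^{-1}w\le2|w|^2 . \tag{10}$$

*Step 1: the smallest eigenvalue.* The matrix $X=P/(\theta p_1)$ satisfies $(z+\theta)X-\Phi(X)\succeq I$. By (9) and Lemma 4, $P\preceq DX$. Thus $p_1\le D/\theta$.

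*Step 2: shrinking one gap.* Fix $k<n$, and split $w=(x,y)\in\mathbb R^k\times\mathbb R^{n-k}$. Write $P=\operatorname{diag}(P_-,P_+)$, and denote the blocks of $B$ by $B_{--},B_{-+},B_{+-},B_{++}$. Put

$$h=(2D)^{-1/2},\qquad Q=\operatorname{diag}(P_-,h^2P_+),\qquad b=\frac Kh\sqrt{\frac{p_k}{p_{k+1}}}.$$

Then

$$B'=Q^{1/2}AQ^{-1/2}=\begin{pmatrix}B_{--}&F\\hB_{+-}&B_{++}\end{pmatrix},\qquad F=B_{-+}/h,\quad\|F\|\le b .$$

Average the identity in (10) at $(x,y)$ and $(x,-y)$, with weights $(1+h)/2$ and $(1-h)/2$. Its right side is unchanged, while the cross terms on its left side are multiplied by $h$. Comparing with the expansion of $|B'w|^2$ gives

$$\mathbb E|B'w|^2=z|w|^2-w^\top P^{-1}w+(1-h^2)\,r(w),$$

where

$$\begin{aligned}r(w)&=\mathbb E\big[|Fy|^2+2\langle B_{--}x,Fy\rangle-|B_{+-}x|^2\big]\\&\le b^2|y|^2+2\sqrt2\,b|x||y|-\mathbb E|B_{+-}x|^2 .\end{aligned} \tag{11}$$

We claim that the following two conditions cannot both hold:

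$$b^2\le\theta/4,\qquad r(w)\le\tfrac\theta2|w|^2\ \text{ for all }w. \tag{12}$$

The first implies $\theta h^2p_{k+1}\ge4K^2p_k\ge2$. For $s=(s_-,s_+)$ and $w=Q^{1/2}s$, the second then gives

$$s^\top\big((z+\theta)Q-\Phi(Q)\big)s\ge w^\top P^{-1}w+\tfrac\theta2|w|^2\ge|s_-|^2+\tfrac\theta2h^2p_{k+1}|s_+|^2\ge|s|^2 .$$

By (9) and Lemma 4, $Q\succeq P/D$. This contradicts $Q_{nn}=p_n/(2D)$.

*Step 3: all gaps.* If $b\le\theta/5$, then (11) gives $r(w)\le(b^2+\sqrt2\,b)|w|^2$, and (12) holds. Hence $b>\theta/5$, so

$$p_{k+1}/p_k\le50DK^2\theta^{-2}\qquad(1\le k<n). \tag{13}$$

Together with Step 1, this proves the first two bounds.

*Step 4: the first gap.* Take $k=1$, and let $\tau=\sum_{i>1}\mathbb EB_{i1}^2\le2$. Suppose $b^2\le\theta\tau/8$. Maximizing (11) over $x$ gives

$$r(w)\le b^2(1+2/\tau)|y|^2\le\frac{4b^2}{\tau}|y|^2\le\tfrac\theta2|w|^2,$$

so (12) holds again. Therefore $b^2>\theta\tau/8$, which gives

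$$\tau\,p_2/p_1\le16DK^2\theta^{-1}. \tag{14}$$

*Step 5: the fourth moment.* Each entry of $B$ satisfies $B_{ij}^2\le K^2p_i/p_j$. Hence

$$\mathbb EB_{ij}^4\le K^2(p_i/p_j)\,\mathbb EB_{ij}^2 .$$

If $(i,j)\ne(n,1)$, then $i-j\le n-2$, and (10) and (13) bound this by $C\theta^{-(2n-4)}$. For the remaining entry, (13) and (14) give

$$\mathbb EB_{n1}^4\le K^2\,\frac{p_n}{p_2}\cdot\frac{p_2}{p_1}\,\tau\le C\theta^{-(2n-3)}.$$

Since $\|B\|^4\le n^2\sum_{i,j}B_{ij}^4$, the third bound follows. $\square$

### 4.2 Fixed initial distribution

We estimate $\Phi$ by least squares, as in [4,5]. Lemma 5 specifies the accuracy that is needed.

**Theorem 3.** *For every initial density $\rho$, there is an $(\varepsilon,\delta)$-test for $\mathcal L_K$ with $T=1$ and*

$$M\le C_\rho\,\varepsilon^{-(4n-2)}\log(1/\delta),$$

*where $C_\rho$ depends only on $n,K,\rho$.*

*Proof.* Put $u_m=s_{1,m}/|s_{1,m}|$ and $y_m=s_{2,m}/|s_{1,m}|$. Define

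$$\hat G(X)=\frac1M\sum_m(u_m^\top Xu_m)\,u_mu_m^\top,\qquad\hat H(X)=\frac1M\sum_m(y_m^\top Xy_m)\,u_mu_m^\top .$$

Let $G=\mathbb E\hat G$, so that $\mathbb E\hat H=G\Phi$. The map $G$ is invertible, because $\operatorname{tr}(XG(X))=\mathbb E(u^\top Xu)^2>0$ for every symmetric $X\ne0$.

Reject if $\hat G$ is singular. Otherwise set $\hat\Phi=\hat G^{-1}\hat H$ and $R=C_*\varepsilon^{-(2n-1)}$, and accept exactly when some $X$ satisfies

$$0\preceq X\preceq RI,\qquad X-\hat\Phi(X)\succeq I/2 .$$

We have $\hat\Phi-\Phi=\hat G^{-1}(\hat H-\hat G\Phi)$. In a fixed basis, the entries of $\hat G-G$ and $\hat H-\hat G\Phi$ are averages of bounded, centered i.i.d. variables. Take $M\ge C'_\rho R^2\log(1/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the map $\hat G$ is invertible and

$$\|\hat\Phi(X)-\Phi(X)\|\le\|X\|/(4R)\quad\text{for all }X .$$

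On this event, acceptance implies $X-\Phi(X)\succeq I/4$, and hence MSS. Conversely, if $\lambda\le1-\varepsilon$, then $X=P(1)$ is feasible by Lemma 5. $\square$

### 4.3 Adaptive initial states

The adaptive test places its initial states on a level set of the current Lyapunov function. It then refines that function while halving the tolerance. For $Q\succ0$, write $\|X\|_Q=\|Q^{-1/2}XQ^{-1/2}\|$. Set

$$\Lambda=\max\{D^2,2^{2n-1}C_*\},\qquad C_0=\Lambda^4C_*,\qquad c_0=1/(4\Lambda^2).$$

**Lemma 6.** *Let $0<\theta\le1$, $0<\delta'\le1/8$ and $\operatorname{cond}(Q)\le C_0\theta^{-(2n-2)}$. There is a procedure that uses at most $C\theta^{-(2n-1)}\log(1/\delta')$ one-step trajectories and either fails or returns a linear map $\hat\Phi$. For every system in $\mathcal L_K$, the following hold together with probability at least $1-\delta'$.*

*(a) If it returns $\hat\Phi$, then $\|\hat\Phi(X)-\Phi(X)\|_Q\le c_0\theta\|X\|_Q$ for all symmetric $X$.*

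*(b) If $\mathbb E\|Q^{1/2}AQ^{-1/2}\|^4\le Y:=C_0\theta^{-(2n-3)}$, it does not fail.*

*Proof.* Let $\mathcal U$ consist of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ for $i<j$. A symmetric matrix corresponds linearly and bijectively to the values of its quadratic form on $\mathcal U$.

For each $u\in\mathcal U$, sample $N=\lceil C_2\theta^{-(2n-1)}\log(1/\delta')\rceil$ transitions from $s_1=Q^{-1/2}u$. The vectors $y=Q^{1/2}s_2$ satisfy

$$|y|^2\le R:=K^2C_0\theta^{-(2n-2)}.$$

Fail if, for some $u$, the sample mean of $|y|^4$ exceeds $2Y$. Otherwise, define $\hat\Phi(X)$ by requiring its quadratic form at each $Q^{-1/2}u$ to equal the corresponding sample mean of $s_2^\top Xs_2$.

Fix $u$. By the multiplicative Chernoff bounds for variables in $[0,R^2]$, this $u$ causes failure if $\mathbb E|y|^4>4Y$ and does not if $\mathbb E|y|^4\le Y$, except with probability $e^{-NY/(3R^2)}$. Note that $R^2/Y=K^4C_0\theta^{-(2n-1)}$.

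If $\mathbb E|y|^4\le4Y$, Bernstein's inequality applies to each entry of the sample mean of $yy^\top$. For $t\in(0,1]$, the error of that entry exceeds $t\theta$ with probability at most

$$2\exp\Big(-\frac{Nt^2\theta^2}{8Y+2Rt\theta}\Big)\le2\exp\big(-ct^2N\theta^{2n-1}\big).$$

If all these errors are at most $t\theta$, the quadratic form of $Q^{-1/2}(\hat\Phi(X)-\Phi(X))Q^{-1/2}$ has modulus at most $n^2t\theta\|X\|_Q$ on $\mathcal U$. Choose the constant $t$ small enough that this implies (a). Then choose $C_2$ large enough for a union bound. $\square$

The complete test is as follows.

> **Algorithm 1: adaptive Lyapunov test**
>
> Put $\theta_k=2^{k-1}\varepsilon$ and $z_k=1-\varepsilon+\theta_k$. Let $\ell$ be the index with $\theta_\ell\in(1/2,1]$. Set $Q=I$.
>
> **For** $k=\ell,\ell-1,\dots,0$:
>
> 1. Reject if $\operatorname{cond}(Q)>C_0\theta_k^{-(2n-2)}$.
> 2. Run Lemma 6 with $Q$, $\theta_k$ and $\delta'=2^{-k-1}\delta$. Reject if it fails.
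> 3. Solve the semidefinite feasibility problem
> $$\Lambda^{-1}Q\preceq X\preceq\Lambda Q,\qquad\|z_kX-\hat\Phi(X)-I\|_Q\le c_0\Lambda\theta_k .$$
> Reject if it is infeasible. Otherwise replace $Q$ by the solution of least Frobenius norm.
>
> **Accept** if all stages are completed.

**Theorem 4.** *Algorithm 1 is an $(\varepsilon,\delta)$-test for $\mathcal L_K$ with $T=1$ and*

$$M\le C\varepsilon^{-(2n-1)}\log(1/\delta).$$

*Proof.* The number of trajectories is at most

$$C\sum_{k\ge0}(2^{k-1}\varepsilon)^{-(2n-1)}\log(2^{k+1}/\delta)\le C'\varepsilon^{-(2n-1)}\log(1/\delta).$$

Each stage uses fresh data. With probability at least $1-\delta$, the conclusions of Lemma 6 therefore hold at every stage that is run. We work on this event.

Any solution $X$ at stage $k$ satisfies

$$\|z_kX-\Phi(X)-I\|_Q\le2c_0\Lambda\theta_k=\theta_k/(2\Lambda).$$

Since $Q\preceq\Lambda X$, it follows that

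$$(z_k-\theta_k/2)X-\Phi(X)\preceq I\preceq(z_k+\theta_k/2)X-\Phi(X). \tag{15}$$

If the algorithm accepts, (15) at $k=0$ gives $\Phi(X)\preceq(1-\varepsilon/4)X$ with $X\succ0$. The system is then MSS.

Now suppose $\lambda\le1-\varepsilon$, and put $P_k=P(z_k)$. Lemma 5 applies with $(z,\theta)=(z_k,\theta_k)$. We show by induction that stage $k$ is reached with

$$\Lambda^{-1}Q\preceq P_k\preceq\Lambda Q. \tag{16}$$

For $k=\ell$, this follows from $I/2\preceq P_\ell\preceq2^{2n-1}C_*I$.

Assume (16). Then

$$\operatorname{cond}(Q)\le\Lambda^2\operatorname{cond}(P_k),\qquad\|Q^{1/2}AQ^{-1/2}\|\le\Lambda\|P_k^{1/2}AP_k^{-1/2}\| .$$

By Lemmas 5 and 6(b), steps 1 and 2 do not reject. By Lemma 6(a), $P_k$ is feasible in step 3. Thus the stage is completed.

If $k\ge1$, then $z_k-\theta_k/2=z_{k-1}$. For the selected $X$, (9), (15) and Lemma 4 give

$$P_{k-1}\succeq X\succeq P(z_k+\theta_k)\succeq D^{-1}P_k\succeq D^{-2}P_{k-1}.$$

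This establishes (16) for the next stage. Hence the algorithm accepts. $\square$

## 5. Numerical example

The bound (4) is explicit, so it can be evaluated without simulation. Take $n=4$, the dimension of the Cartpole in [1], with $K=2$ and $q=1/2$. Every system in $\mathcal L_{2,1/2}$ reaches the origin in at most two steps on average and satisfies (2) with $\gamma=0.6$.

For $\varepsilon=0.01$ and $\delta=0.05$, Theorem 1 gives

$$M\ge12.5\,\Big(\frac{\sqrt2-1}{0.04}\Big)^6\log5>2\times10^7 .$$

Each additional state coordinate multiplies this bound by more than $100$. This is a worst case over the class, not a statement about the Cartpole itself.

## 6. Conclusion and discussion

We have determined the worst-case number of trajectories needed to certify MSS of linear systems with bounded i.i.d. coefficients, up to factors independent of $\varepsilon$ and $\delta$. The logarithmic dependence on confidence sought in [1] is achievable. A guarantee free of the dimension is impossible under its assumptions, and longer trajectories improve the worst case by at most a constant factor. Choosing initial states from the Lyapunov function being learned halves the worst-case exponent, from $4n-2$ to $2n-1$. For $n\ge6$, it has a strictly smaller exponent than every design fixed in advance.

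Several questions remain open. For a particular density such as the Gaussian, we locate the exponent only between $\max\{2n-1,4n-11\}$ and $4n-2$. The dependence of the constants on $n$ has not been optimized. Finally, the lower bounds extend to any nonlinear class containing $\mathcal L_{K,q}$, whereas the upper bounds use linearity.
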